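# The distance to property (Γ) in finite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the sharp exponent in John's theorem when ellipsoids are replaced by sublevel sets of the tame convex functions of Ganichev and Kalton. Let $\lambda\ge2$ and $\alpha=\frac2\pi\arcsin(\lambda^{-1/2})$. Every $n$-dimensional real norm is $n^\alpha$-equivalent to a norm whose square is tame with index at most $\lambda$. We construct spaces for which this is best possible up to a logarithmic factor. In particular, for fixed distortion $K\ge2$, the best constant in property $(\Gamma)$ available in all $n$-dimensional spaces has order $\log^2n$. For spaces with a 1-unconditional basis we find a different sharp exponent, and the corresponding order is $\log n$.

## Contents

1. Introduction
2. Interpolation with a Euclidean space
3. Tame convex functions and the discrete cube
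4. Spaces far from property $(\Gamma)$
5. Lattices and unitary ideals

References

## 1. Introduction

Let $f$ be a continuous, Gâteaux differentiable convex function on a real Banach space $X$, and write
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$
For $\lambda\ge2$ we say that $f$ is *tame with index at most $\lambda$* if
$$D_f(x,y)\le(\lambda-1)D_f(y,x),\qquad x,y\in X.\tag{1.1}$$
Tameness was introduced by Ganichev and Kalton [7] as a doubling condition on second differences, and (1.1) is the equivalent form in their Theorem 3.1. The inequality is preserved by sums and by composition with affine maps. Index $2$ corresponds to quadratic functions.

Let $\lambda(X)$ be the index of $\|\cdot\|^2$. Suppose the norm is smooth, and let $Jx$ be the norming functional of a unit vector $x$. For $f=\frac12\|\cdot\|^2$, unit vectors $x,y$ and $s,t\ge0$,
$$D_f(sx,ty)=\tfrac12(s-t)^2+st(1-\langle x,Jy\rangle).$$
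Thus $\lambda(X)\le\lambda$ if and only if
$$1-\langle x,Jy\rangle\le(\lambda-1)(1-\langle y,Jx\rangle),\qquad \|x\|=\|y\|=1.\tag{1.2}$$
By Proposition 4.1 of [7], $X$ has *property $(\Gamma)$* exactly when $\lambda(X)<\infty$.

The weak dual greedy algorithm converges for proper tame continuous convex functions, where *proper* means tending to infinity with the norm ([7], Theorem 3.6). The index is the constant in the descent estimate used to prove this. It is also shown in [7] that $(\Gamma)$ holds for the Schatten ideals $S_p$, $1<p<\infty$, and, after renorming, for all superreflexive lattices. In optimization, $1/(\lambda-1)$ is known as the symmetry coefficient [2]. Its value for power functions has been studied by Kindermann [10] and by Nilsson and Giselsson [15].

In this paper we ask how small an index can be obtained by changing a finite-dimensional norm by a given factor. Let $d_\lambda(X)$ be the infimum of all $K$ for which there is a function $f:X\to[0,\infty)$, tame with index at most $\lambda$, such that
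$$f(0)=0,\qquad B_X\subset\{f\le1\}\subset KB_X.\tag{1.3}$$
We do not require $f$ to be even or homogeneous. Note that $d_\lambda$ does not increase on passing to a subspace, and that $d_\lambda(X)\le d(X,Y)d_\lambda(Y)$, where $d$ is the Banach–Mazur distance. In particular $d_\lambda(X)\le d(X,Y)$ whenever $\lambda(Y)\le\lambda$. John's theorem [8] says that $d_2(X)\le\sqrt n$ when $\dim X=n$.

Put
$$\alpha=\alpha(\lambda)=\frac2\pi\arcsin\frac1{\sqrt\lambda},\qquad\text{so that}\qquad \frac{2}{\pi\sqrt\lambda}\le\alpha\le\frac1{\sqrt\lambda}.$$
We prove that, for all $n\ge2$ and $\lambda\ge2$,
$$c\Big(\frac{n}{\log^{15}n}\Big)^{\alpha}\le\sup_{\dim X=n}d_\lambda(X)\le n^{\alpha}.\tag{1.4}$$
Here and below $c,C$ denote positive absolute constants. The upper bound (Theorem 2.2) is a short interpolation argument. The main result is the lower bound (Theorem 4.2), in which one space in each dimension serves for all $\lambda$. It follows that the least index which can always be reached with distortion $K$, where $2\le K\le\sqrt n$, has order $(\log n/\log K)^2$ (Corollary 4.3).

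The growth estimates of [7] give the lower bound $\frac13n^{1/\lambda}$ for $\ell_\infty^n$, and we know of no better bound in the literature. The exponent in (1.4) has order $\lambda^{-1/2}$ rather than $\lambda^{-1}$, and no lattice can exhibit this. Indeed, if $p>2$ and $\lambda$ is the index of $|t|^p$, the supremum over spaces with a 1-unconditional basis lies between $c_pn^{1/p}$ and $n^{1/p}$ (Theorem 5.4). We also find the least index of a proper tame continuous convex function on $\ell_p$ or $S_p$ for $p>2$ (Corollary 5.6).

The lower bound starts from a two-point inequality for tame functions, which controls a multi-affine map at certain points outside the cube. We then construct a norm for which this control fails badly. Several of the tools are borrowed. The two-point inequality is tensorized as in hypercontractivity [3]. Building a space of small dimension from a function on the cube is in the spirit of Bourgain's example for the $K$-convexity constant [4]. Polynomial kernels are represented by tensor powers as in Krivine [11]; Barvinok [1] combines this device with Chebyshev polynomials to approximate convex bodies. The dimension is reduced as in the theory of approximate rank [12].

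## 2. Interpolation with a Euclidean space

We use the $\theta$-Hilbertian spaces of Pisier [16]. Let $H$ be $\mathbb C^n$ with an inner product $(\cdot,\cdot)$, linear in the first variable, and norm $|\cdot|$. Let $E$ be $\mathbb C^n$ with any complex norm, and let $E'$ be its dual with respect to $(\cdot,\cdot)$.

We recall two standard facts (see [5] and [6]). First, for $0<\sigma<1$, the norm of $x$ in $[H,E]_\sigma$ is the minimum of
$$\max\big(\operatorname*{ess\,sup}_t|F(it)|,\ \operatorname*{ess\,sup}_t\|F(1+it)\|_E\big)$$
over bounded analytic functions $F$ on $0<\operatorname{Re}z<1$ with $F(\sigma)=x$. A minimizing $F$ is called *extremal*. Second, the dual of $[H,E]_\sigma$ is $[H,E']_\sigma$, isometrically.

**Proposition 2.1.** *Let $\lambda>2$ and $\sigma=1-2\alpha(\lambda)$. Then $[H,E]_\sigma$, regarded as a real space, is smooth and satisfies (1.2).*

**Proof.** For a unit vector $x$ fix an extremal $F_x$. Let $x^*$ be a unit vector of the dual with $(x,x^*)=1$, and let $G_x$ be an extremal for $x^*$. For unit vectors $x,y$, the function
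$$h_{xy}(z)=(F_x(z),G_y(\bar z))$$
is analytic and bounded by one.

Since $h_{xx}(\sigma)=1$, we have $h_{xx}\equiv1$. Equality in the Cauchy–Schwarz inequality gives $G_x(-it)=F_x(it)$ almost everywhere. Thus $F_x$ determines $G_x$, and hence $x^*$, so the norm is smooth.

It also follows that $h_{xy}(it)=\overline{h_{yx}(it)}$ almost everywhere. By Morera's theorem, $h_{xy}$ extends to an analytic function $h$ on $|\operatorname{Re}z|<1$, given in the left half of this strip by $\overline{h_{yx}(-\bar z)}$. The harmonic function $u=1-\operatorname{Re}h$ is nonnegative, and
$$u(\sigma)=1-\langle x,Jy\rangle,\qquad u(-\sigma)=1-\langle y,Jx\rangle .$$
The map $z\mapsto\tan(\pi z/4)$ takes the strip onto the unit disk and $\pm\sigma$ to $\pm r$, where $r=\tan(\pi\sigma/4)$. By Harnack's inequality,
$$u(\sigma)\le\Big(\frac{1+r}{1-r}\Big)^2u(-\sigma)=\cot^2\Big(\frac{\pi\alpha}2\Big)u(-\sigma)=(\lambda-1)u(-\sigma).\qquad\square$$

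**Theorem 2.2.** *Let $X$ be a real normed space of dimension $n$, and let $\lambda\ge2$. There is a norm $\|\cdot\|_Y$ on $X$ with $\lambda(Y)\le\lambda$ and*
$$\|x\|\le\|x\|_Y\le n^{\alpha(\lambda)}\|x\|,\qquad x\in X.$$

**Proof.** Choose a Euclidean norm with $\|x\|\le|x|\le\sqrt n\|x\|$. This settles the case $\lambda=2$. For $\lambda>2$, complexify both norms by the rule
$$\|x+iy\|^2=\frac1\pi\int_0^{2\pi}\|x\cos t-y\sin t\|^2\,dt.$$
We obtain a space $E$ and a Hilbert space $H$ whose norms extend the given ones and satisfy the same inequalities. With $\sigma=1-2\alpha$,
$$\|z\|_E\le\|z\|_{[H,E]_\sigma}\le|z|^{1-\sigma}\|z\|_E^\sigma\le n^\alpha\|z\|_E.$$
Restrict the interpolated norm to $X$ and apply Proposition 2.1. $\square$

## 3. Tame convex functions and the discrete cube

Fix $\lambda\ge2$ and put
$$\tau=1-2/\lambda=\cos\pi\alpha .$$
Let $\Omega=\{-1,1\}^m$. A map $F$ from $\Omega$ into a real vector space has the multi-affine extension
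$$\widetilde F(\xi)=\sum_{x\in\Omega}w_\xi(x)F(x),\qquad w_\xi(x)=\prod_{i=1}^m\frac{1+\xi_ix_i}2,\qquad\xi\in\mathbb R^m.$$

Let $0<\mu<1$. In expectations and probabilities, $x$ will be uniform on $\Omega$, while $y\in\Omega$ will have independent coordinates of mean $-\mu$. Define $\eta(y)\in\mathbb R^m$ by
$$\eta(y)_i=\frac{y_i+\mu}{1+\tau\mu}.$$
These coordinates have mean zero, and one of their two values exceeds $1$. The following inequality is therefore false for general convex functions.

**Lemma 3.1.** *If $f:X\to\mathbb R$ is tame with index at most $\lambda$, then for every $F:\Omega\to X$,*
$$\mathbb E f\big(\widetilde F(\eta(y))\big)\le\mathbb E f(F(x)).$$

**Proof.** Since $\widetilde F$ is affine in each variable, we can replace the coordinates one at a time. So it suffices to prove
$$\mathbb E\varphi(\eta(y)_1)\le\tfrac12(\varphi(-1)+\varphi(1))\tag{3.1}$$
for $\varphi:\mathbb R\to\mathbb R$ of index at most $\lambda$.

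Let $a<b$ be the two values of $\eta(y)_1$. Then
$$s:=b-1=\frac{\mu(1-\tau)}{1+\tau\mu}>0,\qquad a+1=\frac{\mu(1+\tau)}{1+\tau\mu}=(\lambda-1)s.$$
Affine functions give equality in (3.1), so we may assume $\varphi(a)=\varphi(b)=0$. The left side of (3.1) is then zero, and (1.1) gives $\varphi'(b)\le-(\lambda-1)\varphi'(a)$. Using the tangent lines at $a$ and $b$, we obtain
$$\varphi(-1)+\varphi(1)\ge-s\big((\lambda-1)\varphi'(a)+\varphi'(b)\big)\ge0.\qquad\square$$

We next construct scalar functions which are bounded on most of $\Omega$ but have large extensions at $\eta(y)$. Fix a real number $\kappa\ge\sqrt\lambda$, and from now on take
$$\mu=\frac1{9\kappa^2},\qquad v=\mu-2\mu^2 .$$
Thus $\mu\le1/18$ and $\mu/2\le v\le\mu$.

The cosine maps the strip $|\operatorname{Re}\zeta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\zeta$ and $-\zeta$. Hence
$$\psi(\cos\zeta)=\cosh\kappa\zeta$$
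defines an analytic function on this slit plane. Since $|\cosh\kappa\zeta|\le e^{\kappa|\operatorname{Re}\zeta|}$, we have $|\psi|\le e^{\pi\kappa}$ throughout, and
$$|\psi(w)|\le e^{\pi\kappa/2}\quad(\operatorname{Re}w\ge0),\qquad|\psi(w)|\le1\quad(w\ge1).\tag{3.2}$$

**Lemma 3.2.** *There is a real polynomial $Q(z)=\sum_{j=0}^kc_jz^j$, with $k\le C\kappa^3$, such that*
$$\Big|Q(z)-\psi\Big(\frac{1-z}v\Big)\Big|\le1,\qquad|z|\le1,\tag{3.3}$$
*and*
$$\sum_{j=0}^k|c_j|\le A:=\sqrt{k+1}\,e^{\pi\kappa/2}.\tag{3.4}$$

**Proof.** The function $\psi((1-z)/v)$ is analytic and bounded by $e^{\pi\kappa}$ for $|z|<1+v$. Its Taylor coefficients $c_j$ are real, and Cauchy's estimates give
$$\sum_{j>k}|c_j|\le v^{-1}e^{\pi\kappa}(1+v)^{-k}.$$
This is at most one for $k=\lceil2v^{-1}(\pi\kappa+\log(1/v))\rceil\le C\kappa^3$. By (3.2) and Parseval's identity, $\sum c_j^2\le e^{\pi\kappa}$, which implies (3.4). $\square$

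For $x,y\in\Omega$ write
$$\bar x=\frac1m\sum_ix_i,\qquad\rho(x,y)=\frac1m\sum_ix_iy_i,\qquad Q_y(x)=Q(\rho(x,y)).$$

**Proposition 3.3.** *There is an absolute constant $C_1$ such that, if $m\ge C_1\kappa^{11}$ and $y\in\Omega$ satisfies $|\bar y+\mu|\le\mu^2$, then:*

- (i) *$|Q_y(x)|\le2$ whenever $\bar x\ge-\mu^2$.*
- (ii) *$\widetilde{Q_y}(\eta(y))\ge\frac1{11}e^{\pi\alpha\kappa}-1$.*

**Proof.** (i) Since $1-x_iy_i=|x_i-y_i|$, we have $1-\rho(x,y)\ge\bar x-\bar y\ge v$. Now use (3.2) and (3.3).

(ii) Put $\xi=\eta(y)$ and
$$z_0=\frac1m\sum_i\xi_iy_i=\frac{1+\mu\bar y}{1+\tau\mu}.$$
We first estimate $Q$ near $z_0$. Since $\mu/2\le-\bar y\le2\mu$,
$$\frac{\mu^2}4\le1-z_0=\frac{\mu(\tau-\bar y)}{1+\tau\mu}\le\mu(\tau+2\mu).$$
Hence the closed disk with center $z_0$ and radius $r=\mu^2/4$ lies in the closed unit disk. Also $w_0=(1-z_0)/v$ satisfies
$$0<w_0\le\frac{\tau+2\mu}{1-2\mu}\le\tau+8\mu .$$

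We have $\tau+9\mu\le1-1/\lambda$. On the disk $|w|\le1-1/\lambda$, the derivative of $\arccos w$ has modulus at most $\sqrt\lambda$. Therefore $\arccos w_0\ge\pi\alpha-8\mu\sqrt\lambda$. Put $L=\psi(w_0)=\cosh(\kappa\arccos w_0)\ge1$. As $\kappa\mu\sqrt\lambda\le1/9$, we get
$$L\ge\frac1{2e}e^{\pi\alpha\kappa}.\tag{3.5}$$

If $|z-z_0|\le r$, then $w=(1-z)/v$ satisfies $|w-w_0|\le\mu/2$. The same derivative bound gives
$$|\psi(w)|\le e^{1/18}e^{\kappa\arccos w_0}\le3L.$$
Write $Q(z)=\sum_{j=0}^ka_j(z-z_0)^j$. By (3.3) and Cauchy's estimates,
$$a_0\ge L-1,\qquad|a_j|\le4Lr^{-j}.\tag{3.6}$$

Now
$$\widetilde{Q_y}(\xi)=\sum_{j=0}^ka_jM_j,\qquad M_j=\sum_{x\in\Omega}w_\xi(x)(\rho(x,y)-z_0)^j,$$
and $M_0=1$. The weights $w_\xi(x)$ need not be positive, so we estimate these moments through their generating function. With $b_i=\xi_iy_i\in[-2,2]$,
$$\sum_{j\ge0}M_j\frac{t^j}{j!}=\prod_{i=1}^me^{-b_it/m}\Big(\cosh\frac tm+b_i\sinh\frac tm\Big).$$

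For $|b|\le2$, the function $e^{-b\omega}(\cosh\omega+b\sinh\omega)$ is $1+O(|\omega|^2)$ when $|\omega|\le1$, uniformly in $b$. Its modulus is at most $3e^{3|\omega|}$ everywhere. It is therefore bounded on $\mathbb C$ by $e^{C_0|\omega|^2}$, with $C_0$ absolute, and the product is bounded by $e^{C_0|t|^2/m}$. Cauchy's estimate on $|t|=\sqrt{jm}$ yields
$$|M_j|\le j!\,e^{C_0j}(jm)^{-j/2}\le\big(e^{C_0}\sqrt{k/m}\big)^j,\qquad1\le j\le k.$$

Since $k/r^2\le C\kappa^{11}$, we can choose $C_1$ so that $|M_j|\le(r/9)^j$ for these $j$. Then (3.6) gives
$$\widetilde{Q_y}(\xi)\ge L-1-4L\sum_{j\ge1}9^{-j}=\frac L2-1,$$
and (ii) follows from (3.5). $\square$

## 4. Spaces far from property (Γ)

Suppose $f\ge0$ has index at most $\lambda$ and $f(0)=0$. Then $\nabla f(0)=0$, and (1.1) gives $\langle z,\nabla f(z)\rangle\le\lambda f(z)$. Thus
$$t^{-\lambda}f(tz)\ \text{ is nonincreasing for }t>0.\tag{4.1}$$
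If $f$ also satisfies (1.3), then (4.1) and convexity give, respectively,
$$f(z)\le\max(1,\|z\|^\lambda),\qquad\|z\|\le K\max(1,f(z)).\tag{4.2}$$

We use the Johnson–Lindenstrauss lemma [9] in the following form. Given $N\ge2$ vectors $u_i$ in a real Hilbert space and $0<\varepsilon\le1/2$, there is a linear map $T$ into a Euclidean space of dimension at most $C\varepsilon^{-2}\log N$ such that
$$|(Tu_i,Tu_j)-(u_i,u_j)|\le\varepsilon|u_i||u_j|\qquad\text{for all }i,j.$$

**Proposition 4.1.** *If $\lambda\ge2$ and $\kappa\ge\sqrt\lambda$, there is a real normed space $X$ with*
$$\dim X\le C\kappa^{14}e^{\pi\kappa},\qquad d_\lambda(X)\ge\frac1{220}e^{\pi\alpha(\lambda)\kappa}.$$

**Proof.** We keep the notation of Section 3. Since $\lambda\log A\le C\kappa^3$, we can choose $m$ with $C_1\kappa^{11}\le m\le C\kappa^{11}$ and
$$A^\lambda e^{-m\mu^4/2}\le\tfrac18.\tag{4.3}$$
Hoeffding's inequality gives
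$$\mathbb P(\bar x<-\mu^2)\le e^{-m\mu^4/2},\qquad\mathbb P(|\bar y+\mu|>\mu^2)\le2e^{-m\mu^4/2}\le\tfrac14.\tag{4.4}$$

In the Hilbert space $\bigoplus_{j=0}^k(\mathbb R^m)^{\otimes j}$ define
$$U(x)=\bigoplus_j|c_j|^{1/2}\Big(\frac x{\sqrt m}\Big)^{\otimes j},\qquad V(y)=\bigoplus_j\operatorname{sgn}(c_j)|c_j|^{1/2}\Big(\frac y{\sqrt m}\Big)^{\otimes j}$$
for $x,y\in\Omega$. Then $|U(x)|^2,|V(y)|^2\le A$ and $(U(x),V(y))=Q_y(x)$. By linearity,
$$(\widetilde U(\eta(y)),V(y))=\widetilde{Q_y}(\eta(y)).$$
Lemma 3.1, applied to the square of the Hilbert norm, gives $\mathbb E|\widetilde U(\eta(y))|^2\le A$. By (4.4) and Markov's inequality, the set
$$S=\{y\in\Omega:\ |\bar y+\mu|\le\mu^2,\ |\widetilde U(\eta(y))|^2\le4A\}$$
has probability at least $1/2$.

Apply the Johnson–Lindenstrauss lemma with $\varepsilon=1/(2A)$ to the vectors $U(x)$, $V(y)$ and $\widetilde U(\eta(y))$, where $x\in\Omega$ and $y\in S$. There are at most $3\cdot2^m$ of them, so $T$ maps into a space of dimension at most
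$$CA^2m\le C\kappa^{14}e^{\pi\kappa}.$$
The inner product of any of these vectors with $V(y)$, $y\in S$, changes by at most one.

Let $X$ be the target space of $T$ with the norm
$$\|z\|=\max\Big(\delta|z|,\ \max_{y\in S}|(z,TV(y))|\Big),$$
where $\delta>0$ is so small that $\delta|TU(x)|\le3$ for all $x\in\Omega$. Put $F=\frac13TU$. By (3.4) and Proposition 3.3,
$$\begin{aligned}
\|F(x)\|&\le A&&\text{for all }x\in\Omega,\\
\|F(x)\|&\le1&&\text{if }\bar x\ge-\mu^2,\\
\|\widetilde F(\eta(y))\|&\ge\tfrac13\big(\tfrac1{11}e^{\pi\alpha\kappa}-2\big)&&\text{if }y\in S.
\end{aligned}$$

Now let $f\ge0$ have index at most $\lambda$ and satisfy (1.3). From (4.2), (4.3) and (4.4) we get $\mathbb Ef(F(x))\le2$. Hence, by (4.2) and Lemma 3.1,
$$\tfrac16\big(\tfrac1{11}e^{\pi\alpha\kappa}-2\big)\le\mathbb E\|\widetilde F(\eta(y))\|\le K\big(1+\mathbb Ef(\widetilde F(\eta(y)))\big)\le3K.$$
Since $K\ge1$, this gives $e^{\pi\alpha\kappa}\le220K$. $\square$

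**Theorem 4.2.** *For every $n\ge2$ there is an $n$-dimensional real normed space $X_n$ such that*
$$d_\lambda(X_n)\ge c\Big(\frac n{\log^{15}n}\Big)^{\alpha(\lambda)}\qquad\text{for all }\lambda\ge2.$$

**Proof.** Define $\kappa\in\mathbb R$ by $e^{\pi\kappa}=n/(C_2\log^{15}n)$, where $C_2$ is a large absolute constant. Then $\kappa\le\log n$. Since $\alpha\le1/2$, it suffices to arrange that $d_\lambda(X_n)\ge ce^{\pi\alpha\kappa}$. This is automatic when $\alpha\kappa<1$, because $d_\lambda\ge1$. In particular we may assume $\kappa\ge2$.

For each integer $1\le j\le\kappa/2$, define $\lambda^{(j)}\ge2$ by $\alpha(\lambda^{(j)})=j/\kappa$. Then $\lambda^{(j)}\le\kappa^2$. Let $Z_j$ be the space given by Proposition 4.1 for $\lambda^{(j)}$ and $\kappa$. The sum of the dimensions of these spaces is at most $C\kappa^{15}e^{\pi\kappa}$, which is at most $n$ if $C_2$ is large. Let $X_n$ be their $\ell_\infty$-sum, with a further summand if needed to make the dimension $n$.

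If $\alpha(\lambda)\kappa\ge1$, take $j=\lfloor\alpha(\lambda)\kappa\rfloor$. Then $\lambda\le\lambda^{(j)}$, and so
$$d_\lambda(X_n)\ge d_{\lambda^{(j)}}(Z_j)\ge\frac{e^{\pi j}}{220}\ge ce^{\pi\alpha(\lambda)\kappa}.\qquad\square$$

Let $\Lambda(n,K)$ be the infimum of those $\lambda\ge2$ for which every $n$-dimensional real normed space is $K$-isomorphic to a space $Y$ with $\lambda(Y)\le\lambda$.

**Corollary 4.3.** *If $2\le K\le\sqrt n$, then*
$$c\Big(\frac{\log n}{\log K}\Big)^2\le\Lambda(n,K)\le\Big(\frac{\log n}{\log K}\Big)^2.$$
*For fixed $0<\delta\le1/2$,*
$$\lim_{n\to\infty}\Lambda(n,n^\delta)=\frac1{\sin^2(\pi\delta/2)}.$$

**Proof.** The upper bounds follow from Theorem 2.2, since $\sin(\pi\alpha/2)\ge\alpha$.

Conversely, suppose $X_n$ is $K$-isomorphic to a space of index at most $\lambda$. Since $n/\log^{15}n\ge c\sqrt n$, Theorem 4.2 gives $K\ge cn^{\alpha/2}$. For $K\ge2$ this implies $\alpha\log n\le C\log K$, and we use $\alpha\ge2/(\pi\sqrt\lambda)$. Finally, if $\alpha(\lambda)>\delta$, then $d_\lambda(X_n)>n^\delta$ for all large $n$. $\square$

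**Remark.** The constant in Proposition 2.1 cannot be lowered even by renorming with bounded distortion. Indeed, let $Y_n$ be obtained from $X_n$ as in Theorem 2.2. If $2\le\lambda'<\lambda$, then
$$d_{\lambda'}(Y_n)\ge n^{-\alpha(\lambda)}d_{\lambda'}(X_n)\to\infty.$$

**Problem.** Can the logarithmic factor in (1.4) be removed when $\lambda>2$?

## 5. Lattices and unitary ideals

Throughout this section $2<p<\infty$, and $\lambda_p$ is the index of $|t|^p$. We need the following facts about this number; compare [10] and [15].

**Lemma 5.1.** *We have*
$$\lambda_p=\max_{0\le r\le1}\frac{p(1+r)(1+r^{p-1})}{1+pr^{p-1}+(p-1)r^p}.\tag{5.1}$$
*The maximum is attained at some $0<r<1$. For this $r$ we have $p<\lambda_p\le p(1+r)$, and $|t|^p$ gives equality in (1.1) at $x=-r$, $y=1$.*

**Proof.** Let $\varphi(t)=|t|^p$. By homogeneity and symmetry we need only consider pairs $\{s,1\}$ with $-1\le s<1$. We have
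$$D_\varphi(s,1)-D_\varphi(1,s)=(1-s)(\varphi'(1)+\varphi'(s))-2(1-\varphi(s)).$$
For $s\ge0$ this is nonnegative because $\varphi'$ is convex on $[0,1]$. For $s=-r$ it equals $(p-2)(1-r^p)+p(r-r^{p-1})\ge0$. Thus $\lambda_p$ is the supremum of
$$R(s)=1+D_\varphi(s,1)/D_\varphi(1,s).$$

For $s\ge0$, the inequality $R(s)\le p$ reduces to $(p-1)s^{p-1}(1-s)\le s(1-s^{p-1})$, which holds by convexity. The quotient in (5.1) is $R(-r)$. It equals $p$ at $r=0$ and $2$ at $r=1$, exceeds $p$ for small $r>0$, and is at most $p(1+r)$. $\square$

For even functions, the exponent $\lambda_p$ in (4.1) can be replaced by $p$ at the cost of a constant. The function $|t|^p$ shows that no smaller exponent is possible.

**Proposition 5.2.** *There is $c_p>0$ such that every even function $\varphi:\mathbb R\to\mathbb R$ which is tame with index at most $\lambda_p$ and has $\varphi(0)=0$ satisfies*
$$\varphi(\varepsilon)\ge c_p\varepsilon^p\varphi(1),\qquad0<\varepsilon\le1.$$

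**Proof.** Write $\lambda=\lambda_p$ and take $r$ from Lemma 5.1. At $x=-rt$, $y=t>0$, inequality (1.1) reads
$$(1+r)t\big(\varphi'(t)-(\lambda-1)\varphi'(rt)\big)\le\lambda(\varphi(t)-\varphi(rt)).\tag{5.2}$$
Put $b=(1+r)(\lambda-1)r^{p-1}$. Since $|t|^p$ gives equality in (5.2),
$$a:=(1+r)p-\lambda=bp-\lambda r^p.$$
Here $a\ge0$ by Lemma 5.1, and $1+r-b=\lambda(1-r^p)/p>0$.

Let $g(t)=t^{-p}\varphi(t)\ge0$. Dividing (5.2) by $t^p$ gives
$$(1+r)tg'(t)-b\,rt\,g'(rt)+a(g(t)-g(rt))\le0.$$
Thus the function
$$W(t)=(1+r)g(t)-bg(rt)+a\int_{rt}^tg(s)\frac{ds}s$$
is nonincreasing.

Let $t_0$ maximize $g$ on $[\varepsilon,1]$. If $rt_0\le\varepsilon$, then (4.1) gives $g(\varepsilon)\ge r^\lambda g(t_0)\ge r^\lambda g(1)$. Otherwise $g(rt_0)\le g(t_0)$, and
$$(1+r-b)g(1)\le W(t_0)\le W(\varepsilon)\le\Big(2+\frac a{pr^p}\Big)g(\varepsilon).$$
The last step uses that $\varphi$ is nondecreasing on $[0,\infty)$. $\square$

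Let $X$ be $\mathbb R^n$ with a 1-unconditional norm, and let $\theta=2/p$. In the next proposition, moduli, products and powers are taken coordinatewise. The unit ball of the Calderón product $X^{1-\theta}(\ell_2^n)^\theta$ consists of those $x$ with $|x|=x_0^{1-\theta}x_1^\theta$ for some nonnegative $x_0\in B_X$ and $x_1\in B_{\ell_2^n}$. By Lozanovskii's theorem [14], its dual is $(X^*)^{1-\theta}(\ell_2^n)^\theta$, isometrically. Theorem 5.2 of [7] shows that this product has property $(\Gamma)$. We need the best constant.

**Proposition 5.3.** *If $Y=X^{1-\theta}(\ell_2^n)^\theta$, then $\lambda(Y)\le\lambda_p$.*

**Proof.** Let $x$ be a unit vector and $x^*$ a norming functional. Factor $|x|=x_0^{1-\theta}x_1^\theta$ and $|x^*|=(x_0^*)^{1-\theta}(x_1^*)^\theta$ as above. Then
$$1=\langle x,x^*\rangle\le\langle x_0,x_0^*\rangle^{1-\theta}\langle x_1,x_1^*\rangle^\theta\le1.$$
The equality cases of the Cauchy–Schwarz and Hölder inequalities give $x_1^*=x_1$ and $x_0x_0^*=x_1^2$. It follows that $x$, $x^*$ and $x_1$ have the same support, and that $xx^*=x_1^2$. Hence $x^*$ is unique, and $Y$ is smooth.

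Treat a second unit vector $y$ in the same way. Define $a,b\in\mathbb R^n$ by
$$a\ge0,\qquad a^p=x_0y_0^*,\qquad|b|^p=y_0x_0^*,$$
where $b_i$ has the sign of $x_iy_i$ whenever this product is nonzero. Since $a^p|b|^p=x_1^2y_1^2$, we have
$$xy^*=b\,a^{p-1},\qquad yx^*=a\,|b|^{p-1}\operatorname{sgn}b.$$
The numbers $s=1-\sum a_i^p$ and $t=1-\sum|b_i|^p$ are nonnegative. With $\varphi=|\cdot|^p/p$,
$$\begin{aligned}
1-\langle x,y^*\rangle&=\frac{(p-1)s+t}p+\sum_iD_\varphi(b_i,a_i),\\
1-\langle y,x^*\rangle&=\frac{s+(p-1)t}p+\sum_iD_\varphi(a_i,b_i).
\end{aligned}$$
Since $p<\lambda_p$, a termwise comparison proves (1.2) with $\lambda=\lambda_p$. $\square$

**Theorem 5.4.** *Let $2<p<\infty$. Every $n$-dimensional real space with a 1-unconditional basis is $n^{1/p}$-isomorphic to a space of index at most $\lambda_p$. Conversely, for some $c_p'>0$ depending only on $p$,*
$$d_{\lambda_p}(\ell_\infty^n)\ge c_p'n^{1/p}.$$
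*Also $d_\lambda(\ell_\infty^n)\ge\frac13n^{1/\lambda}$ for every $\lambda\ge2$.*

**Proof.** The John ellipsoid is invariant under changes of sign. After rescaling the basis we may therefore assume $\|x\|\le\|x\|_2\le\sqrt n\|x\|$. The space $Y$ of Proposition 5.3 then satisfies $\|x\|\le\|x\|_Y\le n^{\theta/2}\|x\|$, and $\theta/2=1/p$.

For the converse, let $f\ge0$ have index at most $\lambda$ and satisfy (1.3) on $\ell_\infty^n$. For independent random signs $\epsilon_i$, put $z_j=\sum_{i\le j}\epsilon_ie_i$ and
$$\varphi_j(t)=f(z_{j-1}+te_j)+f(z_{j-1}-te_j)-2f(z_{j-1}).$$
Then $\sum_j\mathbb E\varphi_j(1)=2\mathbb Ef(z_n)\le2$. So $\varphi_j(1)\le2/n$ for some $j$ and some choice of signs. On the other hand, $\varphi_j(3K)\ge4$ by (4.2).

The function $t\mapsto\varphi_j(3Kt)$ is even, vanishes at zero and has index at most $\lambda$. Thus (4.1) gives $2/n\ge4(3K)^{-\lambda}$. When $\lambda=\lambda_p$, Proposition 5.2 gives $2/n\ge4c_p(3K)^{-p}$. $\square$

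**Remark.** Suppose $2\le K\le\sqrt n$, and restrict the definition of $\Lambda(n,K)$ to spaces with a 1-unconditional basis. The resulting number lies between
$$\frac{\log n}{3\log K}\qquad\text{and}\qquad\frac{2\log n}{\log K}.$$
The lower bound follows from $3K\ge n^{1/\lambda}$. For the upper bound take $p=\log n/\log K$ and use $\lambda_p\le2p$, or John's theorem if $p=2$.

If $Y$ is $\mathbb R^n$ with a norm invariant under signed permutations, let $S_Y$ be the space of real or complex $n\times n$ matrices, normed by the $Y$-norm of the singular values.

**Proposition 5.5.** *If such a space $Y$ has property $(\Gamma)$, then $\lambda(S_Y)=\lambda(Y)$.*

**Proof.** Take unit vectors of $S_Y$ with singular value decompositions
$$M=\sum_ix_iu_iv_i^*,\qquad N=\sum_jy_ju_j'v_j'^{\,*}.$$
Since $Y$ is smooth, so is $S_Y$, and $JM=\sum_i(Jx)_iu_iv_i^*$ for the pairing $\operatorname{Re}\operatorname{tr}(MN^*)$; see [13]. Put
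$$P_{ij}=\operatorname{Re}\big((u_i,u_j')\overline{(v_i,v_j')}\big).$$
Then $\langle M,JN\rangle=\langle x,PJy\rangle$ and $\langle N,JM\rangle=\langle Py,Jx\rangle$.

By the Cauchy–Schwarz inequality, the absolute row and column sums of $P$ are at most one. Hence $P$ is a convex combination of signed permutation matrices $\Pi$. Each of these satisfies $\Pi Jy=J\Pi y$. Averaging (1.2) for the pairs $x,\Pi y$ gives $\lambda(S_Y)\le\lambda(Y)$. The diagonal matrices give the reverse inequality. $\square$

We finish with the sharp form of Theorem 5.8 of [7] for $p>2$.

**Corollary 5.6.** *Let $2<p<\infty$. On each of $\ell_p$ and $S_p$, the least index of a proper tame continuous convex function is $\lambda_p$. It is attained by the square of the usual norm.*

**Proof.** Proposition 5.3 with $X=\ell_\infty^n$ gives $\lambda(\ell_p^n)\le\lambda_p$, and Proposition 5.5 gives the same bound for $S_p^n$. By density and the continuity of $J$, inequality (1.2) passes to $\ell_p$ and $S_p$.

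Suppose one of these spaces carries a proper tame continuous convex function of index $\lambda<\lambda_p$. It attains its minimum by Theorem 3.4 of [7]. After a translation, subtraction of a constant and a dilation, it is nonnegative and satisfies (1.3) for some $K$. Both spaces contain every $\ell_p^n$ isometrically, so
$$d_\lambda(\ell_\infty^n)\le n^{1/p}d_\lambda(\ell_p^n)\le Kn^{1/p}.$$
By (5.1), $\lambda_q$ is continuous in $q>2$, so $\lambda\le\lambda_q$ for some $2<q<p$. Theorem 5.4 now gives $c_q'n^{1/q}\le Kn^{1/p}$ for all $n$, a contradiction. $\square$

## References

[1] BARVINOK, A. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* (2014), no. 16, 4341–4356.

[2] BAUSCHKE, H. H.; BOLTE, J.; TEBOULLE, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* **42** (2017) 330–348.

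[3] BONAMI, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20** (1970) 335–402.

[4] BOURGAIN, J. On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant. *Math. Nachr.* **119** (1984) 41–53.

[5] CALDERÓN, A. P. Intermediate spaces and interpolation, the complex method. *Studia Math.* **24** (1964) 113–190.

[6] COIFMAN, R. R.; CWIKEL, M.; ROCHBERG, R.; SAGHER, Y.; WEISS, G. A theory of complex interpolation for families of Banach spaces. *Adv. Math.* **43** (1982) 203–229.

[7] GANICHEV, M.; KALTON, N. J. Convergence of the dual greedy algorithm in Banach spaces. *New York J. Math.* **15** (2009) 73–95.

[8] JOHN, F. Extremum problems with inequalities as subsidiary conditions. *Studies and essays presented to R. Courant*, 187–204. Interscience, New York, 1948.

[9] JOHNSON, W. B.; LINDENSTRAUSS, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** (1984) 189–206.

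[10] KINDERMANN, S. A note on the approximate symmetry of Bregman distances. arXiv:1808.06790.

[11] KRIVINE, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** (1979) 16–30.

[12] LEE, T.; SHRAIBMAN, A. An approximation algorithm for approximation rank. *Proc. 24th IEEE Conference on Computational Complexity* (2009) 351–357.

[13] LEWIS, A. S. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* **2** (1995) 173–183.

[14] LOZANOVSKII, G. YA. On some Banach lattices. *Siberian Math. J.* **10** (1969) 419–431.

[15] NILSSON, M.; GISELSSON, P. The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296.

[16] PISIER, G. Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.* **35** (1979) 264–281.
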